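# A SUBPOLYNOMIAL APPROXIMATION FOR PACKING CONNECTED SETS IN A PLANAR GRAPH

Claude

*Autonomous unpublished manuscript*

We give a randomized polynomial-time algorithm for the weighted set packing problem in which the $n$ sets are connected vertex sets of a given planar graph. With high probability its solution is within a factor of $(\log n)^{O(\sqrt{\log n})}$ of the optimum. The same bound follows for finding disjoint polygons of largest weight in the plane. The best polynomial-time guarantee previously known in terms of $n$ was $n^\varepsilon$ for fixed $\varepsilon>0$.

## 1. Introduction

An *object* in a graph $G$ is a nonempty set of vertices that induces a connected subgraph. A *packing* is a set of pairwise disjoint objects. We consider the problem of finding a packing of largest weight, given a planar graph $G$ and $n$ objects with positive weights. The intersection graphs of such families are the *string graphs*, so this is the stable set problem for a string graph given with a representation. It includes the problem of choosing disjoint polygons from a given family, and it is NP-hard.

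Two of the heuristics of Hochbaum [9] apply. One delivers $1/p$ of the optimal weight when the objects have at most $p$ vertices. The other delivers $2/k$ of it when the intersection graph can be colored efficiently in $k$ colors. In the present problem both parameters are unbounded.

For unit weights, Fox and Pach [8] obtained the ratio $n^\varepsilon$ for curves that meet pairwise a bounded number of times. Cslovjecsek, Pilipczuk and Węgrzycki [7] obtained the ratio $\mathrm{OPT}^\varepsilon$ for arbitrary objects. In both algorithms the exponent of the running time grows as $\varepsilon$ decreases, and the recent account in [4] still lists these as the polynomial-time bounds for general polygons. In quasi-polynomial time the ratio $1+\varepsilon$ is attainable [1,12], even without a representation [3].

We obtain the ratio

$$(\log n)^{O(\sqrt{\log n})}=n^{o(1)}$$

for arbitrary weights, by a randomized algorithm whose running time is a fixed polynomial in the size of $G$ and of the list of objects (Theorem 4). The bound is in terms of $n$, so that of [7] may still be better when the optimum is small.

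The algorithm ends, as the coloring heuristic of [9] does, by taking the heaviest color class of a colored set. It builds such sets by repeatedly combining smaller ones. When a combination is hard to find, the algorithm spends more colors and gains an almost proportional amount of weight. Since no set needs more than $n$ colors, the total cost of these exchanges is small.

Section 2 defines *stars*, the sets to be combined. Section 3 constructs regions with short descriptions and shows that cutting along them leaves each star in one piece. Section 4 combines stars when they account for a sizable part of the available weight, and Section 5 removes this condition by spending colors. Section 6 reduces the number of stars, and Section 7 assembles the algorithm.

The regions are adapted from the Voronoi diagrams of Marx and Pilipczuk [11]. Their use with sampling and dynamic programming follows [1,7,12], and the sampling estimates are of the type introduced in [5,6]. The new ingredients are the stars and the exchange of colors for weight.

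## 2. Preparing the input

Let $V$ be the set of objects and write $w(X)$ for the weight of $X\subseteq V$. Logarithms are binary and all constants are absolute. We assume that $n$ is sufficiently large; otherwise we enumerate the packings.

First discard the objects lighter than $1/(2n)$ times the heaviest one. This loses at most half of the optimum, and afterwards

$$w(V)\le 2n^2w_v\quad\text{for all } v\in V. \tag{1}$$

Next we give the graph a Hamiltonian path, by a standard construction (cf. [2]). Add edges to make $G$ connected and choose a spanning tree. Draw a simple closed curve that runs around the tree, passes through each vertex once, and crosses each nontree edge twice. Subdivide the edges at these crossings, and give the new vertices of an edge to every object containing both its ends. Place one more vertex on the curve, make the arcs of the curve into edges, remove parallel edges, and triangulate. Objects stay connected and their intersection graph is unchanged.

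We may therefore assume that $G$ is a plane triangulation on $\{0,1,\dots,N\}$, that $i$ is adjacent to $i-1$, and that $0$ belongs to no object. An *interval* is a set of consecutive vertices other than $0$.

By [12], a packing of at least half the optimal weight can be found in $2^{(\log n)^{O(1)}}N^{O(1)}$ steps. This is polynomial in $N$ unless

$$\log N\le(\log n)^{O(1)}, \tag{2}$$

so we assume (2). Throughout, $\ell$ is the least power of two with $2^{\ell^2}\ge 2n^2$, and $r=2^\ell$. Thus $\ell=\Theta(\sqrt{\log n})$.

A *star* is an interval $I$ together with a nonempty set $Y$ of objects that all meet $I$. These objects may overlap. The weight of the star is $w(Y)$, and its *body* is the connected set $I\cup\bigcup Y$. A *star system* is a collection of stars with pairwise disjoint bodies. It remains one when objects are deleted and empty stars are dropped.

A *$k$-colored set* is a set of objects given with a partition into at most $k$ packings. A list $\mathcal L$ of $k$-colored sets *supports* a star system if the objects of each star lie in a single member of $\mathcal L$.

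## 3. Regions with short descriptions

We call the faces of $G$ *triangles*. For a set $R$ of triangles, $\partial R$ is the subgraph formed by the edges lying on exactly one triangle of $R$. All its degrees are even. A vertex set is *inside* $R$ if every triangle incident with it belongs to $R$. A connected set that avoids $\partial R$ is inside $R$ or inside its complement. For each object, fix a spanning tree and an incident triangle, called its *home*.

Let $F$ be a packing. Its members and $\{0\}$ are the *sites*. For a vertex $i$, let $i'\le i$ be the largest vertex that lies in a site. That site is the *site of $i$*, and the possibly empty interval $(i',i]$ is the *leg of $i$*.

The trees of the sites, together with the edges $\{i-1,i\}$ for all $i$ outside the sites, form a spanning forest $T_F$. It has one component for each site. Delete the edges dual to $T_F$ from the dual of $G$, and call the result $D_F$. This graph is planar and connected, has maximum degree at most three, and has $|F|-1$ more edges than vertices.

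The *core* of $D_F$ is what remains after repeatedly deleting vertices of degree at most one. Triangles of degree three in the core are *junctions*. The legs of a junction are those of its three corners. The components left after deleting the junctions from $D_F$ are *corridors*. Junctions and corridors are *tiles*, and any union of tiles is a *region of $F$*.

If $|F|\le1$ there is just one tile. Otherwise there are $2|F|-2$ junctions, and every corridor is a tree joined to junctions by exactly two edges. In either case there are at most $5|F|+1$ tiles.

**Fact 1.** *Each junction $t$ of $F$ has a certificate $F_t\subseteq F$ of at most nine objects with the following property. If a packing $F'$ contains $F_t$ and avoids the legs of $t$, then $t$ is a junction of $F'$, and its corners have the same sites and legs as before.*

**Proof.** An edge of $D_F$ is in the core if and only if it lies on a cycle or is a bridge with a cycle on each side. Now $D_F$ is dual to the graph obtained from $G$ by contracting $T_F$. Hence the dual of an edge $e$ is in the core if and only if $e\notin T_F$ and either

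(i) the ends of $e$ have different sites, or

(ii) they have the same site, and the cycle in $T_F+e$ separates two other sites.

The sites and legs of the ends of $e$ determine whether $e\in T_F$, and they determine the cycle in (ii). Let $F_t$ consist of the sites of the corners of $t$ and two separated sites for each edge of $t$ of type (ii), omitting $\{0\}$. The hypothesis on $F'$ preserves the sites and legs of the corners, and so preserves the criterion for all three edges. □

An *exit* of a region $R$ is an edge of $D_F$ with exactly one end in $R$. Every exit is incident with a junction. A *fence* for $R$ is a set of junctions that contains an end of each exit.

**Fact 2.** *Let $J$ be a fence for a region $R$ of $F$.*

(a) *Every vertex of $\partial R$ lies in the site or the leg of a corner of a member of $J$.*

(b) *If a packing $F'$ contains the certificates of $J$ and avoids the legs of $J$, then $R$ is a region of $F'$ with the same exits, and $J$ is still a fence.*

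**Proof.** The edges of $\partial R$ outside $T_F$ are dual to the exits, so their ends are corners of members of $J$. Since $\partial R$ has even degrees, each leaf of the forest $\partial R\cap T_F$ is such a corner. Every edge of this forest therefore lies on a path of $T_F$ between two such corners. That path runs along their legs and the tree of their site. This proves (a).

By Fact 1 the same paths lie in $T_{F'}$, and the members of $J$ are junctions of $F'$. Hence the edges of $D_{F'}$ leaving $R$ are exactly the former exits. They are all incident with $J$, so $R$ splits no corridor of $F'$. □

**Fact 3.** *Each tile $R$ of $F$ is a region of some $F'\subseteq F$ with $|F'|\le18$, such that no member of $F\setminus F'$ has its home in $R$.*

**Proof.** If $|F|\le1$, take $F'=F$. Otherwise $R$ has a fence of at most two junctions, and we let $F'$ be the union of their certificates. For $v\in F\setminus F'$, the component of $T_F$ containing $v$ avoids $\partial R$, by Fact 2(a). If the home of $v$ were in $R$, this component would be inside $R$. The duals of the edges leaving the component would then contain a cycle of $D_F$ within $R$. But $R$ induces a tree. □

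The next fact is the reason for working with stars.

**Fact 4.** *Partition the triangles into regions of $F$, and let $J$ be a fence for all of them. Let $(I,Y)$ be a star whose body avoids the sites. Delete from $I$ the vertices on legs of $J$, and from $Y$ the objects meeting these legs. If any object remains, the result is a star whose body is inside one of the regions.*

**Proof.** As $I$ avoids the sites, a leg containing a vertex of $I$ contains all smaller vertices of $I$. Thus what remains of $I$ is an interval, and it meets every remaining object. The new body is connected and, by Fact 2(a), avoids all the boundaries. □

We shall draw packings at random from a star system. Give each of its objects a *mass* $p_v\ge0$, with total at most one in each star and total $m$ overall. Independently, each star contributes at most one object, contributing $v$ with probability $p_v$. Let $F_1$ be the resulting packing. Stars that contribute nothing, and their objects, are *live*.

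Let $F_0$ be a fixed packing that avoids all bodies, and put $F=F_0\cup F_1$ and $\mu=m+|F_0|$. The *damage* of a junction of $F$ is the mass of the live objects meeting its legs. The *load* of a region is the mass of the live objects whose homes it contains.

**Fact 5.** *For every $x>0$:*

(a) *the expected number of junctions with damage at least $x$ is at most $2^{10}\mu e^{-x/2}$;*

(b) *the probability that some tile has load at least $x$ is at most $2^{91}(1+\mu)^{18}e^{-x}$.*

**Proof.** (a) Form $F'$ from $F$ by deleting each member of $F_1$ independently with probability $\frac12$. Call a junction of $F'$ *missed* if $F$ avoids its legs, although these legs meet mass at least $x$ from stars not represented in $F'$. By Fact 1, a junction of $F$ with damage at least $x$ becomes a missed junction with probability at least $2^{-9}$.

Given $F'$, the unrepresented stars are independent, and each contributes $v$ to $F$ with probability at least $p_v/2$. So each junction of $F'$ is missed with probability at most $e^{-x/2}$. The expected number of junctions of $F'$ is at most $2\mu$, and (a) follows.

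(b) Fix a packing $F'$ of at most 18 objects and one of its at most $2^{91}$ regions. Suppose that this region is home to mass at least $x$ from stars not represented in $F'$. Given $F'\subseteq F$, the probability that none of these objects is in $F$ is at most $e^{-x}$. The sum of $\Pr(F'\subseteq F)$ over all such $F'$ is at most $(1+\mu)^{18}$. Now apply Fact 3. □

Finally, we use the following theorem of Lipton and Tarjan [10]. There is an integer $c_0\ge1$ such that, for $0<\varepsilon\le1$, a planar graph with $\nu$ vertices and nonnegative vertex costs of total at most one has a set $C$ of at most $c_0\sqrt{\nu/\varepsilon}$ vertices whose removal leaves components of cost at most $\varepsilon$.

We apply it to the graph of tiles, obtained from $D_F$ by contracting each corridor. The resulting components and the individual tiles of $C$ are called *blocks*. At most $3|C|$ edges of $D_F$ join different blocks, so the blocks have a common fence of at most $3|C|$ junctions.

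## 4. Heavy star systems

Naming an object takes $\log n$ bits, which in polynomial time allows only regions defined by a bounded number of objects. If a star system carries a sizable part of the available weight, a small random sample supplies all the sites that we need, and we can afford more of them.

**Theorem 1.** *There is a constant $c_1$ with the following property. Given $Z\subseteq V$, a list $\mathcal L$ of $k$-colored sets, and a power of two $h$ with $\ell\le h\le\ell^2$, a randomized polynomial-time algorithm finds a $k$-colored set $X\subseteq Z$. If $\mathcal L$ supports a system of at most $r$ stars, with objects in $Z$ and weight $W\ge4^{-h}w(Z)$, then with probability at least $1-e^{-n}$,*

$$w(X)\ge \ell^{-c_1h/\ell}\,W.$$

**Proof.** We may assume $Z\neq\emptyset$. For a sufficiently large integer constant $a$, set

$$u=a\ell^2/h,\qquad m=u^2,\qquad M=64c_0u,\qquad d=\ell+1,\qquad s=m^2r4^{d+h}.$$

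In particular $9M\le m$. One trial consists of the following steps.

Step 0: Draw $d$ sequences of $s$ objects from $Z$, independently and with probabilities proportional to weight. Let $S$ be the set of objects drawn. List all regions of all packings $F\subseteq S$ with $|F|\le9M$.

Step 1: Process the listed regions $R$ in order of increasing size. Let $X(R)$ be the heaviest among

(i) the members of $\mathcal L$, restricted to the objects of $Z$ inside $R$, and

(ii) the unions $X(R_1)\cup\dots\cup X(R_j)$, where $j\le16$ and the $R_i$ are disjoint listed regions properly contained in $R$.

Step 2: Return the set computed for the region consisting of all triangles.

Objects inside disjoint regions are disjoint, so every $X(R)$ is $k$-colored. Since $\log(ds)=O(h)$, the number of listed regions is at most

$$(ds+1)^{9M}2^{45M+1}=2^{O(Mh)}=2^{O(\ell^2)}=n^{O(1)}.$$

Thus a trial takes polynomial time.

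To analyze it we construct a random tree. A node consists of a packing $F_0\subseteq S$ with $|F_0|\le9M$, a region $R$ of $F_0$ with at most $M$ exits, a fence $J$ for $R$, and a star system. The bodies of this system are inside $R$ and avoid $F_0$ and the legs of $J$. At the root, $F_0=J=\emptyset$, the region consists of all triangles, and the system is the given one.

Let $\omega$ be the weight of the system at a node. The node is *light* if $\omega\le4^{-d}W$. It is *final* if it is not light and some star has weight at least $\omega/m^2$. Light and final nodes are leaves. Every other node is split as follows. Weights will fall by a factor of at least four from parent to child, so splitting occurs at only $d$ depths, and we assign a separate sequence to each.

Put $p_v=mw_v/\omega$. Each star then has mass less than $1/m$. Extend the sequence for the present depth indefinitely. Select each star independently with probability equal to its mass, and let it contribute the first of its objects to occur in the sequence. The first objects from disjoint sets are independent and distributed in proportion to weight. Hence we obtain $F_1$ and $F=F_0\cup F_1$ as in Fact 5, with $\mu\le2m$. Summing over the stars $(I,Y)$,

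$$\Pr(F_1\not\subseteq S)\le\sum_Y\frac{m\,w(Y)}{\omega}\,e^{-s\,w(Y)/w(Z)}\le\frac{rm\,w(Z)}{s\omega}\le\frac1m .$$

Together with Chebyshev's inequality and Fact 5, this shows that with probability $1-O(1/m)$ we have $F_1\subseteq S$ and $|F_1|\le2m$, every junction has damage at most $4\ln m$, and every tile has load at most $m/16$. If any of these conditions fails, the node gets no children. Assume that they hold.

By Fact 2(b), $R$ is a region of $F$ with the same exits and with fence $J$. Give tiles outside $R$ cost zero, and give each tile in $R$ the cost

$$\frac12\left(\frac{\text{its load}}{m}+\frac{\text{the number of exits of }R\text{ at the tile}}{M}\right).$$

The total cost is at most one, each tile costs at most $1/16$, and there are at most $16m$ tiles. The separator theorem with $\varepsilon=1/16$ gives blocks of cost at most $1/16$, with at most $48c_0u$ edges between them. Let $J^*$ be a common fence of at most that size.

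Combine the blocks greedily into at most 16 parts of cost at most $1/8$, and intersect each part with $R$. Every resulting region $R'$ has load at most $m/4$ and at most $M/4+48c_0u=M$ exits. It is properly contained in $R$, whose load is at least $m-2$. Choose a fence $J'\subseteq J\cup J^*$ for $R'$ with $|J'|\le M$, and let $F_0'$ be the union of its certificates. By Fact 2(b), $R'$ is a region of $F_0'$.

Discard the stars that are not live, and trim the others along $J\cup J^*$ as in Fact 4. Each remaining star is inside one region $R'$. These stars, with $F_0'$, $R'$ and $J'$, form a child of weight at most $\omega/4$.

The expected fraction of $\omega$ lost through failure or through discarded stars is $O(1/m)$. The fraction lost through trimming is at most $48c_0u\cdot4\ln m/m$. So the expected fraction lost is at most some $\eta=O((\log u)/u)$, and we choose $a$ so that $\eta\le\frac12$.

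Put $\theta=(1-\eta)^d\ge2^{-d}$. The light and final nodes have expected total weight at least $\theta W$. A star passes to at most one child, so at most $r$ leaves have positive weight. The light nodes therefore weigh at most $r4^{-d}W\le\theta W/2$ in total. The total weight of the final nodes thus has expectation at least $\theta W/2$ and never exceeds $W$. It is at least $\theta W/4$ with probability at least $\theta/4\ge1/(8r)$.

At a final node, choice (i) in Step 1 gives weight at least $\omega/m^2$, and choice (ii) adds these amounts up the tree. Hence the best of $8rn$ trials has weight at least $\theta W/(4m^2)$ with probability at least $1-e^{-n}$. Finally, as $h\ge\ell$,

$$\log(4m^2/\theta)=O(\log\ell+\eta d)=O\big((h/\ell)\log\ell\big).\qquad\square$$

## 5. Trading colors for weight

Put

$$\gamma=(2c_1+4)\frac{\log\ell}{\ell},$$

which is less than one for large $n$. The *value* of a $k$-colored set $X$ is $w(X)/k^{1-\gamma}$. This is the average weight of a color class, multiplied by a reward $k^\gamma$ for having many classes. In terms of value, the lower bound on $W$ in Theorem 1 can be dropped.

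**Theorem 2.** *Given $U\subseteq V$ and a list $\mathcal L$ of $k$-colored sets, a randomized polynomial-time algorithm finds a $k'$-colored subset of $U$, where $k'/k$ is a power of two. If $\mathcal L$ supports a system of at most $r$ stars, with objects in $U$ and weight $W>0$, then with probability $1-n^{O(1)}e^{-n}$ the value of this subset is at least*

$$\frac{1}{2\ell^{c_1}}\cdot\frac{W}{k^{1-\gamma}}.$$

**Proof.** We return the most valuable set recorded by the following procedure.

Step 0: Set $Z=U$ and $h=\ell^2$.

Step 1: If $h=\ell$, apply Theorem 1 to $Z$, record the result and stop.

Step 2: Set $Z'=\emptyset$ and $K=2^{h/2}$. Repeat $K$ times: apply Theorem 1 to $Z\setminus Z'$ and add the result to $Z'$, using $k$ new colors. Record $Z'$ as a $Kk$-colored set.

Step 3: Replace $Z$ by $Z'$ and $h$ by $h/2$, and go to Step 1.

There are $n^{O(1)}$ applications of Theorem 1. Assume that each meets its guarantee for the restriction of the given system. Let $Y$ be the set of objects of that system, and write $\rho=\ell^{c_1h/\ell}$.

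By (1), the inequality

$$w(Z)\le2^hW \tag{3}$$

holds initially. Suppose that it holds at the start of Step 2.

If $w(Z')\ge KW/(2\ell\rho)$ at the end of the step, then $Z'$ has value at least

$$\frac{K^\gamma}{2\ell\rho}\cdot\frac{W}{k^{1-\gamma}}\ge\frac{W}{k^{1-\gamma}},$$

because $K^\gamma=\ell^{(c_1+2)h/\ell}\ge2\ell\rho$. In this case we are done.

Otherwise $w(Z')\le KW$, so (3) holds after Step 3. Moreover, some repetition added less than $W/(2\ell\rho)$. At that time the objects of $Y$ in $Z\setminus Z'$ weighed less than $W/(2\ell)$. Indeed, (3) gives $W/(2\ell)\ge4^{-h}w(Z)$, so Theorem 1 would otherwise have delivered more. Thus Step 3 reduces $w(Y\cap Z)$ by less than $W/(2\ell)$.

Step 3 is executed $\log\ell$ times. If the first case never occurs, we reach $h=\ell$ with $w(Y\cap Z)\ge W/2\ge4^{-\ell}w(Z)$. Step 1 then records a $k$-colored set of weight at least $W/(2\ell^{c_1})$. □

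## 6. Regrouping the stars

Theorem 2 handles at most $r$ stars, and the set it returns may be unrelated to them. To apply it to a large system, we divide the system into groups that can be replaced independently.

**Theorem 3.** *There is a constant $b$ such that, under the assumptions of Section 2, every system of $q\ge r$ stars with weight $W$ has one of the following properties.*

(i) *Some set of at most $q/\sqrt r$ of its stars has weight at least $W/2$.*

(ii) *There are at most $q/\sqrt r$ stars $(I_j,Y_j)$, of total weight $\Omega(W/(\log n\log N))$, whose bodies are inside pairwise disjoint sets of triangles $R_j$. Each $R_j$ is a region of a packing of at most $b$ objects, and each $Y_j$ consists of objects from at most $r$ of the given stars.*

**Proof.** Put $\Delta=W\sqrt r/q$, so that $\Delta\le W/4$. Fewer than $q/\sqrt r$ stars are heavier than $\Delta$. Unless (i) holds, we may delete them and retain weight at least $W/2$. The objects containing any one vertex belong to one star, and so now weigh at most $\Delta$.

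As long as the ungrouped objects weigh at least $\Delta$, choose a shortest interval that meets ungrouped objects of weight at least $\Delta$. Make all ungrouped objects meeting it into a *group*. By minimality of the interval, each group weighs less than $2\Delta$. The groups weigh at least $W/4$ in total.

For some power of two $\lambda$, the groups whose intervals have between $\lambda$ and $2\lambda-1$ vertices have total weight

$$W'\ge\frac{W}{4(1+\log N)}.$$

Keep only their objects. There are at most $W'/\Delta\le q/\sqrt r$ such groups. When the first of them was chosen, every interval with fewer than $\lambda$ vertices met ungrouped weight less than $\Delta$. Each kept interval is the union of at most two such intervals and one vertex. It therefore meets kept objects of weight at most $3\Delta$.

Draw a packing $F$ as in Fact 5 from the original stars, restricted to the kept objects. Use $F_0=\emptyset$ and $p_v=w_v/(40\Delta)$, so that $m=W'/(40\Delta)\le n$. Choose an integer constant $x$ with

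$$\sum_{i\ge x}(i+1)2^{10}e^{-i/2}\le\frac1{20}.$$

By Fact 5(a), the junctions with damage at least $x$ have expected total damage at most $m/20$.

Let $\beta$ be an integer constant. If there are at most $\beta$ tiles, take them all as one block. Otherwise apply the separator theorem with equal costs. In both cases we get blocks of at most $\beta$ tiles with a common fence $J$ of size at most $18c_0|F|/\sqrt\beta$. For $\beta$ large enough, the members of $J$ with damage below $x$ also have expected total damage at most $m/20$.

Now make three deletions. Delete the objects that are not live; this affects each object with probability at most $1/40$. Delete the groups whose intervals meet a member of $F$; this affects each group with probability at most $3/40$. Delete the live objects meeting legs of $J$; their expected weight is at most $W'/10$.

The expected loss is at most $W'/5$, so with probability at least $3/5$ weight at least $W'/2$ remains. By Fact 5(b), with probability at least $3/4$ all tiles have load $O(\log n)$. Fix an outcome with both properties.

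By Fact 4, each remaining group, with its interval trimmed, is a star inside one block. By the same fact, the remaining objects of each original star are inside one block.

Discard the groups that now weigh less than $\Delta/4$, losing at most $W'/4$. A block holds weight $O(\Delta\log n)$, and hence $O(\log n)$ of the other groups. Keep the heaviest group in each block. The weight kept is $\Omega(W'/\log n)$.

Each original star now contributes to at most one group. Thus fewer than $q/r$ groups draw on more than $r$ stars, and these weigh at most $2\Delta q/r=2W/\sqrt r$. By (2), this is less than half of the weight kept when $n$ is large, and we discard them.

Finally, a block has a fence of at most $3\beta$ junctions. By Fact 2(b) it is a region of a packing of at most $b=27\beta$ objects. This proves (ii). □

## 7. Arbitrary objects and polygons

**Theorem 4.** *Given a planar graph and $n$ objects in it with positive rational weights, a randomized algorithm finds, in a polynomial number of steps, a packing whose weight is with probability at least $1-1/n$ at least*

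$$(\log n)^{-O(\sqrt{\log n})}$$

*times the weight of an optimal packing.*

**Proof.** Prepare the input as in Section 2. Let $\bar n$ be the least power of two that is at least $n$. We maintain a list $\mathcal L_k$ of $k$-colored sets for each power of two $k\le\bar n$.

Step 0: Let $\mathcal L_1$ consist of the single objects, and let the other lists be empty.

Step 1: Consider every region $R$ of every packing of at most $b$ objects, every interval $I$, and every $k$. Apply Theorem 2 to $\mathcal L_k$ and the set of objects that are inside $R$ and meet $I$. Add the resulting $k'$-colored set to $\mathcal L_{k'}$. If $k'>\bar n$, give its objects distinct colors and add it to $\mathcal L_{\bar n}$ instead.

Step 2: After $2\ell$ executions of Step 1, return the heaviest color class of any listed set.

Each execution adds $n^{O(1)}N^2$ sets, so the algorithm is polynomial. The recoloring in Step 1 can only increase value.

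Define the value of a star system of weight $W$, supported by $\mathcal L_k$, to be $W/k^{1-\gamma}$. We follow one such system through the algorithm. Initially it is an optimal packing of the prepared instance, each object forming a star with one of its own vertices as interval. Its value is at least $\mathrm{OPT}/2$, where $\mathrm{OPT}$ is the original optimal weight.

Suppose that the system has $q\ge r$ stars before an execution of Step 1, and apply Theorem 3. In case (i), pass to the subsystem given there.

In case (ii), each $Y_j$ is the set of objects of a supported system of at most $r$ stars. These objects are inside $R_j$ and meet $I_j$. By Theorem 2, Step 1 finds for $R_j$, $I_j$ and $k$ a set $X_j$ of value at least $w(Y_j)/(2\ell^{c_1}k^{1-\gamma})$. The pairs $(I_j,X_j)$ form a star system, because their bodies are inside the disjoint regions $R_j$. Keep those whose sets were placed in the list receiving the largest total value. This loses a factor $O(\log n)$.

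In either case we obtain a supported system of at most $q/\sqrt r$ stars. By (2), its value has fallen by a factor of at most $(\log n)^{O(1)}$. We have relied on at most $n$ applications of Theorem 2, all specified before the execution began. The probability of a failure over all executions is therefore $n^{O(1)}e^{-n}\le1/n$.

Since $(\sqrt r)^{2\ell}>n$, within $2\ell$ executions we reach a system of fewer than $r$ stars, with value at least $(\log n)^{-O(\ell)}\,\mathrm{OPT}$. Let $W$ be its weight and $\mathcal L_k$ its list. Its heaviest star lies in a member of $\mathcal L_k$, and that member has a color class of weight at least

$$\frac{W}{rk}=\frac{1}{rk^\gamma}\cdot\frac{W}{k^{1-\gamma}}.$$

Here $r=2^\ell$ and $k^\gamma\le2^{\gamma\ell^2}=\ell^{O(\ell)}$. As $\ell=O(\sqrt{\log n})$, the theorem follows. □

**Corollary 4A.** *Given $n$ closed connected polygonal sets in the plane, with rational coordinates and positive rational weights, a randomized polynomial-time algorithm finds a pairwise disjoint subfamily whose weight is, with probability at least $1-1/n$, within a factor of $(\log n)^{O(\sqrt{\log n})}$ of the optimum. The sets may be polygons with holes, or polygonal curves that cross any number of times.*

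**Proof.** Triangulate the arrangement of all the sides, so that each given set is a subcomplex. Let $G$ be the graph of the barycentric subdivision. It is planar and of polynomial size. The vertices of $G$ lying in a given set form an object, and two sets are disjoint if and only if their objects are. Apply Theorem 4. □

The algorithm uses the planar graph itself, so Theorem 4 does not cover string graphs given only by their adjacencies. It also leaves open whether a polylogarithmic or constant ratio is attainable in polynomial time.
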